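# A Simulation Theorem for Convex Potential Flows with at Most Four Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex potential flow is a composition of blocks, each the gradient of an input convex neural network (ICNN). Such flows can approximate any distribution, but the known size bounds are exponential in the dimension $d$, and the sign constraints of an ICNN can be exponentially costly for representing convex functions. We show that a flow with a few blocks does not pay this cost. A generator evaluated by $S$ Boolean gates on coordinates with $q$ levels is simulated in distribution by three blocks, and as a map by four blocks. The flow has $O(S+dq^5\log q)$ parameters of polynomial bit length and uses no padding. With unrestricted real weights, two blocks with $\widetilde O(S/\varepsilon^2)$ parameters reach Wasserstein error $\varepsilon$, whatever the latent dimension. We also determine the number of blocks needed for universal approximation of maps. In every dimension $d\ge2$, compositions of four convex gradients are dense in $L^2$, while compositions of three stay a positive distance from $-\mathrm{Id}$.

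## 1 Introduction

By Brenier's theorem [6], every distribution with a finite second moment is the image of a Gaussian under the gradient of a convex function. Input convex neural networks [2] make this a trainable model, and their gradients are used to compute transport maps [16] and Wasserstein gradient flows [1]. Huang et al. [12] compose several strongly convex gradients to obtain *convex potential flows*. These have an explicit density and can be inverted by convex optimization.

These properties come from two restrictions. Each block is a monotone map, and the weights between its hidden units are nonnegative. Universality does not tell us what the restrictions cost: a distribution produced by a small unconstrained network might still need an exponentially large flow.

**Our contributions.**

- Three blocks simulate the output distribution of a given generator, and four blocks simulate the generator as a map. The size is linear in the cost of evaluating the generator, plus a term polynomial in the dimension and the resolution.
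- With unrestricted real weights, two blocks suffice for distributions, and the first has one hidden unit.
- For maps, four is the exact number. Three convex gradients are not universal, however their potentials are represented.

**Related work.** Huang et al. [12] prove universality for distributions without a size bound. Lu and Lu [15] use a max-affine potential to transport the source to a discrete measure. They obtain $W_1$ error $\varepsilon$ with $(C/\varepsilon)^d$ affine pieces for $d\geq 3$, a bound that does not improve when the target has a small generator. We use such potentials only on groups of at most five coordinates, and write them as ICNNs following Chen, Shi and Zhang [8].

On the negative side, Hertrich and Loho [11] prove exponential ICNN lower bounds for convex functions computable in polynomial time; see [4, 9] for other limitations. We know of no earlier polynomial simulation of general generators by boundedly many convex gradients, and no earlier determination of the number of blocks needed for maps.

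For affine coupling flows, Teshima et al. [18] prove $L^p$ universality. Koehler, Mehta and Risteski [13] show that three ill-conditioned coupling layers suffice for distributions. Our block count for maps is a nonlinear counterpart of Ballantine's theorem [5]: a matrix of positive determinant is a product of five positive definite matrices, and generically of four.

Several devices in the proofs are known. We use dual-rail logic [10], the packing of several digits into one coordinate [13], tent maps to multiply noise [3], and finite differences of a smooth activation to form products [14]. The freedom of a convex gradient across a thin set also underlies the Knothe limit of Brenier maps [7].

**Notations.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $\|\cdot\|$ the norm of $L^2(\gamma;\mathbb R^d)$. We write $F_\#\gamma$ for a push-forward, $W_2$ for the quadratic Wasserstein distance, and $[q]=\{0,\dots,q-1\}$. The softplus function is $\sigma(t)=\log(1+e^t)$, and the ReLU is $t_+=\max(t,0)$. Constants in $O(\cdot)$ are absolute.

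**Definition 1.1.** A softplus ICNN is a function $v:\mathbb R^d\to\mathbb R$ of the form
$$
h_i=\sigma\Big(\sum_{j<i}w_{ij}h_j+\langle a_i,x\rangle+b_i\Big),\qquad
v(x)=\sum_{j}w_jh_j+\langle a,x\rangle+b,
$$
with all $w_{ij},w_j\ge0$. A ReLU ICNN has $t_+$ in place of $\sigma$. As in [11], a unit may read any earlier unit. The *size* is the number of units plus the number of nonzero parameters.

A *block* is a map $x\mapsto\nabla v(x)+\alpha x$, where $v$ is a softplus ICNN and $\alpha>0$. It is a smooth diffeomorphism of $\mathbb R^d$. A *flow* is a composition of blocks, and its size is the sum of their sizes.

Section 2 states the main result. Sections 3 and 4 give the two constructions, and Section 5 gives the obstruction for three blocks. The proofs are in the appendices.

## 2 Problem Description and Main Result

To cover all architectures at once, we describe a generator by the Boolean circuit that evaluates it. Circuits have binary AND gates and NOT gates, and their size $S$ includes the input and output bits. A ReLU network with $W$ weights, evaluated in $b$-bit fixed-point arithmetic, gives $S=O(Wb^2)$.

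Let $q\geq4$ be a power of $4$, and define the quantizer $Q:\mathbb R^d\to[q]^d$ by
$$
Q(x)_j=\min\big\{q-1,\ \max\{0,\ \lfloor\sqrt q\,x_j\rfloor+q/2\}\big\}.
$$
We consider two kinds of target.

**Maps.** A circuit $C:[q]^d\to[q]^d$ defines the map $f_C=q^{-1}C\circ Q$, with values in $[0,1]^d$.

**Samplers.** A circuit $C:\{0,1\}^n\to[q]^d$ defines the law $\nu_C$ of $q^{-1}C(U)$, where $U$ is uniform. The number $n$ of random bits is arbitrary, so this includes samplers that draw fresh noise at every step.

We ask two questions.

(1) Can a flow with a bounded number of blocks reproduce these targets with size polynomial in $S$?

(2) How many blocks are needed to approximate every map?

### 2.1 Main result

**Theorem 2.1 (Main theorem).** *Let $d\ge2$ and $0<\varepsilon<1/2$.*

1. *For every circuit $C:\{0,1\}^n\to[q]^d$ of size $S$, there is a flow $F$ with **two** blocks and size $O(S\varepsilon^{-2}\log^2(S/\varepsilon))$ such that $W_2(F_\#\gamma,\nu_C)\le\varepsilon$.*

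2. *For every circuit $C:[q]^d\to[q]^d$ of size $S$, there is a flow $F$ with **three** blocks and size $O(S+dq^5\log q)$ such that $W_2(F_\#\gamma,(f_C)_\#\gamma)\le\varepsilon$. Its parameters are rational, with bit length polynomial in $S$, $q$ and $\log(1/\varepsilon)$.*

3. *With **four** blocks, and the same bounds as in part 2, one can achieve $\|F-f_C\|\le\varepsilon$. In particular, flows with four blocks are dense in $L^2(\gamma;\mathbb R^d)$.*

4. *There is $c_d>0$ such that*
$$
\|\nabla u_3\circ\nabla u_2\circ\nabla u_1+\mathrm{Id}\|\ge c_d
$$
*for all convex $u_1,u_2,u_3:\mathbb R^d\to\mathbb R$ for which the composition is defined almost everywhere.*

To apply parts 2 and 3 to an $L$-Lipschitz generator $G:\mathbb R^d\to[0,1]^d$, let $C$ evaluate $G$ at the grid point $\tilde x=(Q(x)-q/2)/\sqrt q$ to within $1/q$ per coordinate. Since $\mathbf E|X-\tilde X|^2=O(d/q)$, some $q=O((1+L^2)d/\varepsilon^2)$ gives $\|G-f_C\|\le\varepsilon$. The flow then has size $O(S)+\mathrm{poly}(d,L,1/\varepsilon)$. A smaller latent dimension is handled by ignoring coordinates.

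The theorem has three limitations. The blocks we construct are very ill-conditioned. Part 1 does not bound the weights. Finally, we prove optimality of the number of blocks for maps only, and make no such claim for parts 1 and 2.

**Proof strategy.** Suppose that the data lie in a proper subspace. Convexity then constrains the derivatives of a potential along the subspace, but leaves much freedom across it. An ICNN can therefore compute on the subspace and report the answer through its transverse derivatives. The earlier blocks move the data into a subspace, and a last block can unpack the answer. For part 4, we use the fact that a composition of two convex gradients has nonnegative divergence. This property survives a suitable truncation, which lets us control the set where the approximation is poor.

## 3 Simulating Circuits with Three or Four Blocks

We first design ReLU potentials and then smooth them.

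**Definition 3.1.** Let $Z\subset\mathbb R^d$ and $\Phi:Z\to\mathbb R^d$. A function $V$ *realizes* $\Phi$ with accuracy $\delta$ and radius $\rho\in(0,1]$ if
$$
|V(z')-V(z)-\langle\Phi(z),z'-z\rangle|\le\delta\rho\qquad\text{for all }z\in Z,\ |z'-z|\le\rho .
$$

For a ReLU ICNN $V$, let $V_\beta$ be the network with each $t_+$ replaced by $\sigma(\beta t)/\beta$. After rescaling its units, $V_\beta$ is a softplus ICNN of the same size.

**Proposition 3.1 (Smoothing).** *Let $V$ be a ReLU ICNN with $s$ units and parameters bounded by $B\geq1$ in absolute value. Then $|\nabla V_\beta|\le\sqrt d\,B(1+B)^s$ everywhere. If $V$ realizes $\Phi$ with accuracy $\delta>0$ and radius $\rho$, and $\beta\ge(1+B)^s/(\delta\rho)$, then*
$$
|\nabla V_\beta(z')-\Phi(z)|\le8\delta\qquad\text{for all }z\in Z,\ |z'-z|\le\rho/2 .
$$

The next potential is a lookup table indexed by position along a line. Its entries must increase along that line and are otherwise arbitrary.

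**Proposition 3.2 (Lookup).** *Let $e,y_0,\dots,y_{N-1}\in\mathbb R^g$ satisfy $\langle y_i-y_{i-1},e\rangle\ge\Delta>0$. Let $\tau_1\le\dots\le\tau_{N-1}$, with $\tau_0=-\infty$ and $\tau_N=\infty$. Define*
$$
\ell_i(z)=\langle y_i,z\rangle-\sum_{j=1}^i\tau_j\langle y_j-y_{j-1},e\rangle,\qquad V=\max_i\ell_i .
$$
*Let $z=te+w$ with $w\perp e$. If, for some $r>0$,*
$$
\tau_i+r\le t\le\tau_{i+1}-r\qquad\text{and}\qquad\max_j|\langle y_i-y_j,w\rangle|\le r\Delta,
$$
*then $V(z)=\ell_i(z)$. Moreover, $V$ is a ReLU ICNN of size $O(gN)$ for which $\nabla V_\beta$ always lies in the convex hull of the $y_i$.*

A table for all $d$ coordinates would be exponentially large. For $d\ge3$ we therefore split the coordinates into groups, indexed by $a$, of sizes $g\in\{3,4,5\}$. In a group of size $g$, put $N=q^g$ and
$$
e=(1,q,\dots,q^{g-1}),\quad e'=(q,-1,0,\dots,0),\quad e''=(q^2,q^3,-1-q^2,0,\dots,0).
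$$
These vectors are mutually orthogonal, and $z\mapsto\langle z,e\rangle$ is a bijection from $[q]^g$ to $[N]$. We suppress the dependence of $g,N,e,e',e''$ on the group.

We store an index $i\in[N]$ as the point
$$
p_i=ie+\kappa i^2e',
$$
where $\kappa>0$. These points lie on a parabola, so one ReLU unit can recognize each of them. The direction $e''$ remains free for the output.

**Proposition 3.3 (Circuits).** *Let $d\ge3$, and let a circuit of size $S'$ map index vectors $(i_a)_a$ to index vectors $(j_a)_a$. For rational $\kappa,\delta\in(0,1)$, the map*
$$
(p_{i_a})_a\longmapsto(j_ae'')_a
$$
*is realized with accuracy $\delta$ by a ReLU ICNN of size $O(S'+dq^5\log q)$. The parameters and the radius are rational, with bit length polynomial in $S'$, $q$ and the bit lengths of $\kappa$ and $\delta$.*

The three propositions are proved in Appendix A.

## 4 Generating from a Line with Two Blocks

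The block with potential $\sigma(x_1)+\alpha|x|^2/2$ and small $\alpha$ sends $X\sim\gamma$ close to $(t,0,\dots,0)$, where $t=\sigma'(X_1)\in(0,1)$. A second block must be monotone along this line. We therefore draw the first output coordinate monotonically from $t$, and sample the others conditionally on it.

In an *arithmetic circuit*, each gate is a product or a real affine combination of two earlier gates.

**Proposition 4.1.** *Let $C$ and $\varepsilon$ be as in part 1 of Theorem 2.1. There are a nondecreasing step function $m:[0,1]\to[0,1]$ with $O(\varepsilon^{-2})$ steps, and polynomials $P_2,\dots,P_d$ computed by an arithmetic circuit with $O(S\varepsilon^{-2}\log^2(S/\varepsilon))$ gates, such that the law of*
$$
\Psi(t)=(m(t),P_2(t),\dots,P_d(t)),\qquad t=\sigma'(X_1),
$$
*is within $\varepsilon/2$ of $\nu_C$ in $W_2$.*

**Proposition 4.2.** *Let $\Psi$ be a curve of this form, with $N$ steps and $M$ arithmetic gates. There are softplus ICNNs $v_1,v_2,\dots$, each of size $O(N+M+d)$, whose gradients $\nabla v_l(t,0,\dots,0)$ are uniformly bounded for $t\in[0,1]$ and converge to $\Psi(t)$ outside a finite set of $t$.*

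The proofs are in Appendices B and C.

## 5 An Obstruction for Three Blocks

Three convex gradients can approximate arbitrary values on any finite set. One projects onto a generic line, moves to an orthogonal line in the required order, and looks up the values. A lower bound must therefore use the continuity of the source.

Call a function *regular* if it is smooth and its Hessian lies between $aI$ and $a^{-1}I$ for some $a>0$. The conjugate $u^*$ of a regular function $u$ is regular, and $\nabla u^*=(\nabla u)^{-1}$.

**Lemma 5.1 (Truncation).** *Let $u,w$ be regular, let $c=-\nabla w\circ\nabla u$, and let $D$ be nonempty, compact and convex. There is a Lipschitz field $c^D:\mathbb R^d\to D$ with the following properties.*

*(i) $\int\langle c^D,\nabla\chi\rangle\,dx\ge0$ for every nonnegative $\chi\in C_c^\infty(\mathbb R^d)$.*

*(ii) For each $x$, there is a strictly convex function whose minimizer on $\mathbb R^d$ is $c(x)$ and whose minimizer on $D$ is $c^D(x)$. In particular, $c^D(x)=c(x)$ whenever $c(x)\in D$.*

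**Proposition 5.2.** *No sequence of compositions $\nabla u_3\circ\nabla u_2\circ\nabla u_1$ as in part 4 of Theorem 2.1 converges in measure to $-\mathrm{Id}$ on the ball $B(0,2)$.*

Both are proved in Appendix D. Appendix E assembles the main theorem.

## 6 Conclusion

Convex potential flows with a constant number of blocks simulate general generators with polynomial overhead, and exactly four blocks are needed for universal approximation of maps. Our results leave open whether two blocks suffice for distributions when the weights have polynomial bit length, and what can be achieved with well-conditioned blocks.

## Broader Impact

These results concern what an architecture can represent. They give no guarantee about training, and the constructed networks are not intended for use at ordinary numerical precision.

# Appendix

## A Proofs of Propositions 3.1–3.3

### A.1 Proof of Proposition 3.1

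The function $\sigma(\beta t)/\beta$ is $1$-Lipschitz and differs from $t_+$ by at most $1/\beta$. So the Lipschitz constant $L_i$ and the uniform error $E_i$ of the $i$th smoothed unit satisfy
$$
L_i\le\sqrt dB+B\sum_{j<i}L_j,\qquad E_i\le\frac1\beta+B\sum_{j<i}E_j .
$$
Solving these recursions gives the gradient bound and $|V_\beta-V|\le(1+B)^s/\beta\le\delta\rho$.

Fix $z\in Z$. The convex function $f(x)=V_\beta(x)-V(z)-\langle\Phi(z),x-z\rangle$ satisfies $|f(x)|\le2\delta\rho$ for $|x-z|\le\rho$. If $|z'-z|\le\rho/2$ and $\xi$ is a unit vector, then
$$
\tfrac\rho2\langle\nabla f(z'),\xi\rangle\le f(z'+\tfrac\rho2\xi)-f(z')\le4\delta\rho .
$$
Hence $|\nabla f(z')|\le8\delta$. ∎

### A.2 Proof of Proposition 3.2

We have $\ell_j(te)-\ell_{j-1}(te)=(t-\tau_j)\langle y_j-y_{j-1},e\rangle$. This is at least $r\Delta$ for $j\le i$, and at most $-r\Delta$ for $j>i$. Thus $\ell_i(te)\ge\ell_j(te)+r\Delta$ for every $j\ne i$, and the assumption on $w$ gives $\ell_i(z)\ge\ell_j(z)$.

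Put $h_0=0$ and $h_i=(h_{i-1}+\ell_{i-1}-\ell_i)_+$. By induction, $h_i+\ell_i=\max_{j\le i}\ell_j$, so $V=h_{N-1}+\ell_{N-1}$ is a ReLU ICNN. The same induction gives $V_\beta=\beta^{-1}\log\sum_j\exp(\beta\ell_j)$, whose gradient is a convex combination of the $y_j$. ∎

### A.3 Proof of Proposition 3.3

*Reading the input.* For each group $a$ and each $l\in[N]$, take the unit
$$
\Big(1-\frac{\langle z_a,e'\rangle}{\kappa|e'|^2}+2l\,\frac{\langle z_a,e\rangle}{|e|^2}-l^2\Big)_+ .
$$
At $z_a=p_i$ it equals $(1-(i-l)^2)_+=\mathbf 1\{i=l\}$. Each binary digit of $i_a$, and its complement, is a sum of these units. Storing each sum in a further unit costs $O(N\log N)$ parameters per group.

*Evaluating the circuit.* Represent each wire by units for its value $x$ and its complement $\bar x$. A NOT gate exchanges the two. The AND of $x$ and $y$, and its complement, are
$$
(x+y-1)_+,\qquad\big(\bar x+(x+\bar y-1)_+\big)_+ .
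$$
All weights between units are nonnegative. We obtain units $f_{a,b}$ that equal the $b$th binary digit of $j_a$ at every input $(p_{i_a})_a$. By the recursion in A.1, they have a common integer Lipschitz bound $\Lambda\ge1$ of polynomial bit length.

*Writing the output.* There are $J=d\log_2q$ output digits. Let $E$ be an integer bounding all the numbers $2^b|e''|$. Put $\eta=\delta/(J\Lambda)$, $\rho=\eta/(4\Lambda E)$ and
$$
V(z)=\sum_{a,b}\Big(2^b\langle z_a,e''\rangle+\eta\big(f_{a,b}(z)-\tfrac12\big)\Big)_+ .
$$
At $z=(p_{i_a})_a$ we have $\langle z_a,e''\rangle=0$. Each argument is therefore $\eta/2$ if its digit is $1$, and $-\eta/2$ otherwise. Within distance $\rho$ of $z$, it changes by at most $E\rho+\eta\Lambda\rho\le\eta/2$, so it does not cross zero. Consequently, for $|z'-z|\le\rho$,
$$
V(z')-V(z)-\sum_a\langle j_ae'',z'_a-z_a\rangle=\eta\sum_{(a,b):\,f_{a,b}(z)=1}\big(f_{a,b}(z')-f_{a,b}(z)\big).
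$$
The right side is at most $\eta J\Lambda\rho=\delta\rho$ in absolute value. ∎

## B Proof of Proposition 4.1

Let $Y\sim\nu_C$. Put $\eta=\varepsilon^2/32$, $\delta=\varepsilon^2/(64d)$ and $k=\lceil\eta^{-1}\log(1/\delta)\rceil$.

*Step 1: bins for the first coordinate.* Scan the values of $Y_1$ in increasing order, and close a bin as soon as its mass reaches $\eta$. Add any remaining values to the last bin. This gives $N\le1/\eta$ bins.

Let $m_i$ be the value at which bin $i$ was closed. The other values in that bin have total mass below $2\eta$, and the widths of the bins sum to at most $1$. Hence the bin index $I$ of $Y_1$ satisfies
$$
\mathbf E(Y_1-m_I)^2\le2\eta. \tag{B.1}
$$
Choose $t_1<\dots<t_{N-1}$ so that $I(t)=1+\#\{i:t_i<t\}$ has the law of $I$, and set $m(t)=m_{I(t)}$.

*Step 2: conditional sampling.* Let $C'$ be the following Boolean circuit. It receives a bin index in unary, together with $nk$ bits. It runs $C$ on $k$ disjoint seeds and returns the first output that falls in the bin, or zero if there is none. Its size is $O(kS+N\log q)=O(kS)$.

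With independent fair bits, $C'$ fails with probability at most $(1-\eta)^k\le\delta$. On success, its output has the law of $Y$ conditioned on the bin.

*Step 3: random bits from $t$.* Write $t=\sin^2(\pi\theta)$ with $\theta\in(0,1/2)$. Then $X_1=2\log\tan(\pi\theta)$. At the point corresponding to $X_1=x$, the density $p$ of $\theta$ is proportional to $\exp(-x^2/2)\cosh(x/2)$. It is therefore bounded and unimodal.

For an interval $A$, the density of $2^J\theta\bmod1$ on the event $\theta\in A$ is
$$
u\longmapsto2^{-J}\sum_{l\in\mathbb Z}(p\mathbf 1_A)\big(2^{-J}(u+l)\big).
$$
This is a Riemann sum of a function with total variation $O(1)$, so it equals $\mathbf P(\theta\in A)+O(2^{-J})$. Thus, for some $J=O(\log(N/\delta))$, the pair $(I(t),\,2^J\theta\bmod1)$ is within $\delta$ in total variation of an independent pair $(I,\phi)$ with $\phi$ uniform.

The iterates of $T(t)=4t(1-t)$ satisfy $T^j(t)=\sin^2(2^j\pi\theta)$. The substitution $u\mapsto\sin^2(\pi u/2)$ conjugates $T$ to the tent map. So when $2^J\theta\bmod 1$ is replaced by $\phi$, each $T^{J+j}(t)$ has the arcsine law, and
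$$
\mathbf 1\{T^{J+j}(t)>1/2\},\qquad1\le j\le nk,
$$
are independent fair bits. We give $C'$ these bits and the unary digits $\mathbf 1\{(1+t-t_i)/2>1/2\}$.

*Step 4: replacing bits by polynomials.* Each input of $C'$ compares a polynomial in $t$, with values in $[0,1]$, to $1/2$. The density of $t$ is bounded, as is the arcsine density near $1/2$. Take $r=c\delta/(nk+N)$ with a small absolute constant $c$. Apart from the coupling error in Step 3, all these polynomials are at distance at least $r$ from $1/2$ with probability at least $1-\delta$.

The polynomial $\omega(z)=3z^2-2z^3$ is increasing on $[0,1]$, preserves this interval, and satisfies $\omega(1-z)=1-\omega(z)$. We also have $\omega(z)\le3z^2$, and $\omega(\frac12+u)-\frac12\ge\frac{11}8u$ for $0\le u\le\frac14$. Hence $O(\log(1/r))$ iterations of $\omega$ bring each input within $r$ of the correct bit.

Replace NOT by $1-z$ and AND by $\omega(zz')$. These operations preserve $[0,1]$. They also preserve the error bound $r$, because $3(2r)^2\le r$. Summing the output bits with their binary weights gives polynomials $P_j:[0,1]\to[0,1]$. When the inputs are accurate, these are within $r$ of the coordinates of $C'/q$. The number of arithmetic gates is
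$$
O\big(kS+J+(nk+N)\log(1/r)\big)=O\big(S\varepsilon^{-2}\log^2(S/\varepsilon)\big).
$$

*Step 5: the error.* Steps 2–4 give a coupling of $t$ and $Y$ with the following property. Outside an event of probability $3\delta$, the bin of $Y_1$ is $I(t)$ and $|P_j(t)-Y_j|\le r$ for all $j\geq 2$. Both $\Psi(t)$ and $Y$ always lie in $[0,1]^d$. By (B.1),
$$
\mathbf E|\Psi(t)-Y|^2\le2\eta+dr^2+3\delta d\le\varepsilon^2/8 . \qquad∎
$$

## C Proof of Proposition 4.2

We first build an ICNN in the single variable $t$. Call a function a *form* if it is an affine function of $t$ plus a nonnegative combination of at most two units. We approximate each arithmetic gate by a difference $A-B$ of forms, adding $O(1)$ parameters per gate.

For an affine gate, collect the positive and negative terms into nonnegative combinations $\hat A,\hat B$ of earlier forms and constants. Replace them by the forms $\sigma(\hat A+R)-R$ and $\sigma(\hat B+R)-R$. The error tends to zero uniformly on $[0,1]$ as $R\to\infty$.

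For a square, the expansion $\sigma(z)=\log2+z/2+z^2/8+O(z^4)$ gives
$$
\frac4{\lambda^2}\big[\sigma(2\lambda A)+\sigma(2\lambda B)\big]-\frac8{\lambda^2}\,\sigma(\lambda A+\lambda B)\longrightarrow(A-B)^2
$$
uniformly on $[0,1]$ as $\lambda\downarrow0$. The left side is a difference of forms, and all new weights between units are nonnegative. Products reduce to squares and affine gates by polarization.

Choose the parameters gate by gate, so that each local error is as small as we wish. Errors propagate only through the differences $A-B$, on which the gates act continuously. We thus obtain forms $A_j,B_j$ with $A_j-B_j$ arbitrarily close to $P_j$ on $[0,1]$, in a network of size $O(M)$.

Let $m$ take the values $m_1<\dots<m_N$, with jumps at $t_1,\dots,t_{N-1}$. Define the softplus ICNN
$$
\begin{aligned}
v(t,w_2,\dots,w_d)={}&m_1t+\sum_{i<N}(m_{i+1}-m_i)\,\lambda\,\sigma\Big(\frac{t-t_i}\lambda\Big)\\
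&+\lambda\sum_{j=2}^d\Big[\sigma\Big(\lambda A_j(t)+\frac{4w_j}{\lambda^2}\Big)+\sigma\Big(\lambda B_j(t)-\frac{4w_j}{\lambda^2}\Big)\Big].
\end{aligned}
$$
Keep the forms fixed, set $w=0$, and let $\lambda\downarrow0$. Since $\sigma''(0)=1/4$,
$$
\partial_{w_j}v=\frac4\lambda\big[\sigma'(\lambda A_j)-\sigma'(\lambda B_j)\big]\longrightarrow A_j-B_j
$$
uniformly on $[0,1]$. The $t$-derivative of the second line of $v$ tends uniformly to zero. The $t$-derivative of the first line stays in $[m_1,m_N]$ and tends to $m(t)$ away from the jumps. A diagonal choice of the forms and of $\lambda$ gives the sequence $v_l$. ∎

## D Proofs of Lemma 5.1 and Proposition 5.2

### D.1 Proof of Lemma 5.1

Define
$$
w_D(a)=\max_{b\in-D}\{\langle a,b\rangle-w^*(b)\}.
$$
This is the conjugate of a strongly convex function. It is therefore convex, and its gradient is Lipschitz and equals the unique maximizer.

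Put $c^D=-\nabla w_D\circ\nabla u$. Property (ii) holds with the function $p\mapsto w^*(-p)+\langle\nabla u(x),p\rangle$. Since $\nabla u$ is a diffeomorphism, the chain rule applies almost everywhere and gives
$$
\operatorname{div}c^D=-\operatorname{Tr}\big(\nabla^2w_D(\nabla u)\,\nabla^2u\big)\le0,
$$
because both matrices are positive semidefinite. Integration by parts gives (i). ∎

### D.2 Proof of Proposition 5.2

We use two facts about finite convex functions on an open convex set [17, Theorems 10.9 and 24.5].

- **(F1)** A pointwise bounded sequence has a locally uniformly convergent subsequence.
- **(F2)** If differentiable $f_n$ converge pointwise to $f$, if $x_n\to x$, and if $f$ is differentiable at $x$, then $\nabla f_n(x_n)\to\nabla f(x)$.

*Reduction to regular potentials.* Suppose that $F_n=\nabla u_{3,n}\circ\nabla u_{2,n}\circ\nabla u_{1,n}$ converges in measure to $-\mathrm{Id}$ on $B(0,2)$. Every finite convex function is a pointwise limit of regular ones: take Moreau envelopes, mollify, and add small quadratics. By (F2), the regularized compositions converge wherever the original composition is defined.

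We may therefore assume that all potentials are regular. Passing to a subsequence, we may also assume that
$$
Y_n(x):=-F_n(x)\longrightarrow x\qquad\text{for almost every }x\in B(0,2).
$$

*Normalization.* Subtract from $y\mapsto u_{3,n}^*(-y)$ its tangent function at the origin, and divide by a positive constant. This gives a regular function $\psi_n$ with
$$
\psi_n\ge0,\qquad\psi_n(0)=0,\qquad\max_{|y|\le1}\psi_n(y)=1 .
$$
Put $c_n=\nabla\psi_n\circ Y_n$. Since $\nabla u_{3,n}^*$ inverts $\nabla u_{3,n}$, we have $c_n=-\nabla w_n\circ\nabla u_{1,n}$, where $w_n$ is a positive multiple of $u_{2,n}$ plus a linear function. So Lemma 5.1 applies to $c_n$.

Choose unit vectors $\xi_n$ with $\psi_n(\xi_n)=1$, and pass to a subsequence with $\xi_n\to\xi$. For $p=\nabla\psi_n(y)\neq0$, convexity gives $1\ge\psi_n(p/|p|)\ge\langle p,\,p/|p|-y\rangle$. Thus
$$
|\nabla\psi_n(y)|\le1+\langle\nabla\psi_n(y),y\rangle\qquad\text{for all }y. \tag{D.1}
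$$

*Case 1: along a subsequence, the $\nabla\psi_n$ are uniformly bounded on some ball $B(\xi,r)$ with $r\le1$.*

The $\psi_n$ are then uniformly bounded on the open convex set $U=\operatorname{conv}(B(0,1)\cup B(\xi,r))\subset B(0,2)$. By (F1), a further subsequence converges locally uniformly on $U$ to a convex function $\psi\ge0$ with $\psi(0)=0$ and $\psi(\xi)=1$.

Let $0\le\chi\in C_c^\infty(U)$. Choose a closed ball $D$ containing all values of all $\nabla\psi_n$ on a neighborhood of $\operatorname{supp}\chi$. For almost every $x\in\operatorname{supp}\chi$, we have $c_n^D(x)=c_n(x)$ for large $n$, and $c_n(x)\to\nabla\psi(x)$ by (F2). Lemma 5.1(i) and dominated convergence give $\int\langle\nabla\psi,\nabla\chi\rangle\,dx\ge0$.

Hence $\Delta\psi\le0$ on $U$ in the sense of distributions. A convex function with this property is affine. Since $\psi$ has an interior minimum, it is constant, which contradicts $\psi(\xi)=1$.

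*Case 2: along a subsequence, there are points $y_n\to\xi$ with $|\nabla\psi_n(y_n)|\to\infty$.*

This holds whenever Case 1 fails. By (D.1), the direction of $\nabla\psi_n(y_n)$ tends to $\xi$. Convexity gives
$$
\langle\nabla\psi_n(y),y\rangle\ge\psi_n(y)\ge\langle\nabla\psi_n(y_n),y-y_n\rangle .
$$
Therefore
$$
|\nabla\psi_n|\to\infty\quad\text{uniformly on compact subsets of }\{y:\langle y,\xi\rangle>1\}. \tag{D.2}
$$

We show that a truncated field has positive outward flux from a small cylinder around $\xi$. Fix $0<r<1/8$, put $h=r^{-2}$, and define
$$
H=\{p:(1-2r)|p|\le1+\langle p,\xi\rangle\},\qquad D=\{p\in H:\langle p,\xi\rangle\le h\}.
$$
Both sets are convex and contain $0$, and $D$ is compact. Write $p\in D$ as $t\xi+p'$ with $p'\perp\xi$. Then $-1\le t\le h$, and
$$
|p'|^2\le\frac{(1+t)^2}{(1-2r)^2}-t^2\le\frac{(1+h)^2}{(1-2r)^2}-h^2\le9rh^2. \tag{D.3}
$$

Consider the cylinder of points $x=(1+s)\xi+x'$ with $x'\perp\xi$, $|s|\le r$ and $|x'|\le r$. For almost every such $x$, the following statements hold for all large $n$.

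- We have $Y_n(x)\in B(\xi,2r)$, so $c_n(x)\in H$ by (D.1).
- If $s\le-r/2$, then $|x|<1-r/3$. Now (D.1) gives $|c_n(x)|\le3/r=3rh$. Hence $c_n^D(x)=c_n(x)$ and $\langle c_n^D(x),\xi\rangle\le3rh$.
- If $s\ge r/2$, then (D.2) and $c_n(x)\in H$ give $\langle c_n(x),\xi\rangle>h$. This forces $\langle c_n^D(x),\xi\rangle=h$. Otherwise a short step from $c_n^D(x)$ towards $c_n(x)$ would stay in $D$ and decrease the function in Lemma 5.1(ii).

Take $\chi(x)=\chi_1(s/r)\chi_2(x'/r)$ with smooth cutoffs that do not depend on $r$. The function $\chi_1$ increases from $0$ to $1$ on $[-1,-\frac12]$, equals $1$ on $[-\frac12,\frac12]$, decreases to $0$ on $[\frac12,1]$, and vanishes elsewhere. The function $\chi_2\ge0$ is supported in the unit ball of $\xi^\perp$ and has integral $1$.

The fields $c_n^D$ are uniformly bounded, so the reverse Fatou lemma applies. The last two statements above control the derivative of $\chi$ along $\xi$, and (D.3) controls the transverse derivatives. We get
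$$
\limsup_n\int\langle c_n^D,\nabla\chi\rangle\,dx\le r^{d-1}h\big(3r-1+6\sqrt r\,\|\nabla\chi_2\|_{L^1}\big).
$$
For small $r$ the right side is negative, which contradicts Lemma 5.1(i). ∎

## E Proof of Main Theorem 2.1

**Part 1.** By Propositions 4.1 and 4.2 and dominated convergence, there is a softplus ICNN $v$ of the stated size such that the law of $\nabla v(\sigma'(X_1),0,\dots,0)$ is within $3\varepsilon/4$ of $\nu_C$. Take the blocks
$$
T_1(x)=(\sigma'(x_1),0,\dots,0)+\alpha x,\qquad T_2(x)=\nabla v(x)+\alpha x .
$$
The gradient $\nabla v$ is continuous and bounded. So $T_2\circ T_1$ converges in $L^2(\gamma)$ to $\nabla v(\sigma'(x_1),0,\dots,0)$ as $\alpha\downarrow0$, and a small $\alpha$ suffices.

**Parts 2 and 3.** Call a rational number *short* if its bit length is polynomial in $S$, $q$ and $\log(1/\varepsilon)$. Note that $d\le S$, and that we may take $\varepsilon$ to be a power of two. Assume first that $d\ge3$. We describe the stages and then compose them.

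*Stage Q (quantization).* In each coordinate, apply Proposition 3.2 with $g=1$, $e=1$, $y_i=i$ and $\tau_i=(i-q/2)/\sqrt q$. Let $Z$ be the set of $x$ with $|x|\le R$ whose coordinates are at distance at least $2r$ from all thresholds. Choose $R$ and $1/r$ polynomial in $d,q,1/\varepsilon$ so that
$$
\gamma(Z)\ge1-\varepsilon^2/(64d). \tag{E.1}
$$
The sum of these potentials realizes $Q$ on $Z$ with accuracy $0$ and radius $r$.

*Stage I (indexing).* In each group, apply Proposition 3.2 along $e$, with $y_i=p_i$ and $\tau_i=(i-\frac12)/|e|^2$. Here $\Delta=|e|^2$, and we use the margin $1/(4|e|^2)$. Within distance $1$ of $[q]^g$,
$$
|\langle p_i-p_j,w\rangle|\le3q\kappa N^2|e'|,
$$
which is at most $1/4$ for a suitable short $\kappa$. The sum over the groups thus realizes $(z_a)_a\mapsto(p_{\langle z_a,e\rangle})_a$ on $[q]^d$, with accuracy $0$ and a short radius.

*Stage R (random indices).* In each group, put $t=\langle x_a,e\rangle/|e|^2$. Choose thresholds so that, under $\gamma$, the index $i_a(x)=\#\{i\geq 1:\tau_i\le t\}$ has the law of $\langle Q(x)_a,e\rangle$. The groups are independent, so the two index vectors also have the same joint law.

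Let $Z$ now be the set where $|x|\le R$ and each $t$ is at distance at least $3r$ from its thresholds. As before, choose $R$ and $r$ so that (E.1) holds. Round the thresholds down to multiples of $r$. Apply Proposition 3.2 with $y_i=p_i$, where $\kappa$ is short and satisfies $\kappa N^2|e'|(R+1)\le r|e|^2$ in every group. The sum realizes $x\mapsto(p_{i_a(x)})_a$ on $Z$ with accuracy $0$ and radius $r$.

*Stage C (computation).* In each group, list the points of $q^{-1}[q]^g$ as $y_0,\dots,y_{N-1}$ in nondecreasing order of $\langle y,e''\rangle$. Apply $C$ to the base-$q$ digits of the indices $i_a$, and let $j_a$ be the position in this list of the output in group $a$. Truth tables for these positions add $O(dq^5\log q)$ gates. Proposition 3.3 realizes $(p_{i_a})_a\mapsto(j_ae'')_a$ with any short positive accuracy.

*Stage U (unpacking).* Put $\tilde y_j=y_j+j\zeta e''$, where $\zeta>0$ is short and $\zeta N|e''|\le\varepsilon/(8\sqrt d)$ in every group. Apply Proposition 3.2 along $e''$, with slopes $\tilde y_j$, thresholds $j-\frac12$, margin $\frac14$ and $\Delta=\zeta$. Since $|\tilde y_i-\tilde y_j|\le7$, the sum realizes $(j_ae'')_a\mapsto(\tilde y_{j_a})_a$ with accuracy $0$ and radius $\zeta/28$. Its smoothed gradient lies in $[-1,2]^d$ everywhere.

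*The case $d=2$.* Use one group, set $\kappa=0$, and let $e'$ play the role of $e''$. Only Stage C changes. It must send $ie$ to $j(i)e'$. For accuracy $\delta$, apply Proposition 3.2 along $e$, with thresholds $i-\frac12$ and slopes $j(i)e'+i\zeta'e$, where $\zeta'>0$ is short and $\zeta'N|e|\le\delta$. On a ball of short radius around each $ie$, the potential is affine with slope within $\delta$ of $j(i)e'$.

*Composition.* For part 2 use the $K=3$ stages R, C, U. For part 3 use the $K=4$ stages Q, I, C, U. Let $f(x)=(y_{j_a})_a$ be the unperturbed output, which is defined for every $x$. In part 2 we have $f_\#\gamma=(f_C)_\#\gamma$, and in part 3 we have $f=f_C$. In both cases it suffices to achieve $\|F-f\|\le\varepsilon$.

Work backwards through the stages. Set $\delta_K=\varepsilon/72$. Once stage $l$ is realized by $V_l$ with accuracy $\delta_l$ and radius $\rho_l$, set $\delta_{l-1}=\rho_l/18$. There are at most four stages, so all parameters remain short. Choose a short $\beta$ for which Proposition 3.1 applies to every stage, and a short bound $\Gamma$ on all the smoothed gradients. Define
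$$
T_l=\nabla(V_l)_\beta+\alpha\,\mathrm{Id},\qquad F=T_K\circ\dots\circ T_1 .
$$
Here $\alpha\in(0,1)$ is short and satisfies two conditions. First, $\alpha(\sqrt d+3\Gamma)\le\varepsilon/4$. Second, $\alpha|z|\le\delta_l$ for every $z$ within distance $1$ of the domain of stage $l$.

By Proposition 3.1, an input error of at most $\rho_l/2$ at stage $l$ gives an output error of at most $9\delta_l$. For $l<K$ this equals $\rho_{l+1}/2$. By induction, for $x\in Z$,
$$
|F(x)-f(x)|\le9\delta_K+\varepsilon/8=\varepsilon/4 .
$$
For arbitrary $x$, the input to the last block has norm at most $|x|+3\Gamma$, so
$$
|F(x)-f(x)|\le2\sqrt d+\alpha(|x|+3\Gamma).
$$
Together with (E.1), these bounds give $\|F-f\|\le3\varepsilon/4$. The total size is $O(S+dq^5\log q)$.

For density, every continuous compactly supported map has the form $\lambda G+b$, with $\lambda>0$ and a continuous $G:\mathbb R^d\to[0,1]^d$. Such a $G$ is an $L^2(\gamma)$ limit of maps $f_C$ as $q\to\infty$. The constants $\lambda$ and $b$ can be absorbed into the last block. Since continuous compactly supported maps are dense in $L^2(\gamma;\mathbb R^d)$, so are flows with four blocks.

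**Part 4.** If no such $c_d$ existed, some sequence of three-fold compositions would converge to $-\mathrm{Id}$ in $L^2(\gamma)$, and hence in measure on $B(0,2)$. This contradicts Proposition 5.2. ∎
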